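# Dirichlet Bounds on the Coverage of Least Squares Costs

Claude

*Autonomous unpublished manuscript*

***Abstract*— The coverage of a threshold is the probability, given the data, that the cost of an estimate on a new observation does not exceed the threshold. For least squares, Carè, Garatti and Campi constructed thresholds whose coverage is guaranteed on average. We bound the joint distribution of the coverages by the ordered Dirichlet law, which is the law that an independent validation set would give. The observations are i.i.d. with an arbitrary distribution, and none is held out. From above, for every minimizer of a sum of sampled costs, quadratic or not, the probabilities of falling strictly below the ordered empirical costs are jointly stochastically dominated by this law. From below, for least squares and any given $m$, explicit thresholds obey the Dirichlet moment bounds up to degree $m$, with no loss in the constants. For a fixed $\theta<1/2$, the threshold attached to an observation of leverage $h\le\theta/m$ exceeds its empirical cost by a fraction of at most $4mh/(1-2\theta)^2$, and it is infinite for larger leverages. The result extends to exchangeable data, for which the constant $4$ is optimal. When the dimensions are unrestricted, $1/m$ is the exact critical leverage for finite relative margins. A version with other margins holds for arbitrary nonnegative costs.**

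## I. INTRODUCTION AND PROBLEM SET-UP

Let $\mathsf D^N=(z_1,\dots,z_N)$ be an i.i.d. sample from an unknown distribution $F$. Each observation defines a real cost $f_i(x)=f(x,z_i)$ on a set $\mathcal X$. The estimate $\hat x_N$ minimizes over $\mathcal X$

$$J(x)=\varrho(x)+\sum_{i=1}^N f_i(x),$$

where $\varrho$ is a fixed real-valued regularizer. We assume that a minimizer exists for every sample and that the quantities below are measurable. The tie-break rule is arbitrary.

Our main concern is *least squares*, where $z_i=(A_i,b_i)\in\mathbb R^{n\times d}\times\mathbb R^n$ and

$$f_i(x)=\|A_ix-b_i\|^2 .$$

In this case $\mathcal X\subseteq\mathbb R^d$ is convex, and $\varrho(x)-x^TK_0x$ is convex for a given $K_0\succeq0$. Ridge regression, the Lasso and convex constraints are thus included. *Plain* least squares means $\mathcal X=\mathbb R^d$, $\varrho=0$ and $K_0=0$.

The *empirical costs* are $q_i=f_i(\hat x_N)$, and $q=f(\hat x_N,z)$ is the cost of an independent observation $z$ from $F$. We wish to predict $q$ by means of statistics $c_1,\dots,c_N$ of the data, which may take the value $+\infty$. Their ordered values are $c_{(1)}\le\dots\le c_{(N)}$.

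*Definition 1:* The *coverage* of $c_{(i)}$ is the random variable $C_i=\Pr\{q\le c_{(i)}\mid \mathsf D^N\}$. ⋆

For plain least squares, Carè, Garatti and Campi [1], [2] added a margin to each $q_i$ and obtained $\mathbb E[C_i]\ge i/(N+1)$ for every $F$. A user, however, has one sample, and a bound on the mean says little about the coverage attained on that sample.

There is a natural benchmark. Suppose that the $c_i$ were the costs of $N$ additional validation observations. For continuous costs, $(C_1,\dots,C_N)$ would then be distributed as the order statistics $(U_{(1)},\dots,U_{(N)})$ of $N$ independent uniform variables on $[0,1]$, see [3]. This is the *ordered Dirichlet law*, and $U_{(i)}$ is $\mathrm{Beta}(i,N+1-i)$. In convex min-max optimization, marginals of this law describe the empirical costs with no validation set [4], [5]. The reason is that a few observations determine the solution. That argument is not available for least squares, where every observation moves the estimate.

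To compare the two situations, take $m$ new observations, with costs $q'_j=f(\hat x_N,z_{N+j})$ and ranks

$$r_j=\#\{i:c_i<q'_j\},\qquad j=1,\dots,m.$$

Thus $q'_j\le c_{(i)}$ if and only if $r_j<i$. The ranks given by a validation set have the law of

$$r_j^*=\#\{i:U_i<W_j\},$$

where $U_1,\dots,U_N,W_1,\dots,W_m$ are independent and uniform.

*Definition 2:* The statistics $c_1,\dots,c_N$ are *valid to order $m$* if

$$\mathbb E[\phi(r_1,\dots,r_m)]\le\mathbb E[\phi(r_1^*,\dots,r_m^*)]$$

for every $\phi$ that is nondecreasing in each argument. ⋆

In words, on the next $m$ observations the statistics are at least as safe as a validation set of size $N$, by every monotone criterion based on ranks. Validity to order $1$ is the property proved in [1].

This paper has two main results. The first gives least squares statistics, in closed form, that are valid to any prescribed order $m$. They are finite at observations whose leverage is below a fixed fraction of $1/m$. The second shows that the Dirichlet law is an upper bound for the unmodified empirical costs, in every problem of the above form. Both follow from one combinatorial lemma.

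### A. Notation

In least squares, let

$$K_i=A_i^TA_i,\qquad K=K_0+\sum_{i=1}^NK_i,\qquad g_i(x)=A_i^T(A_ix-b_i),$$

and write $g_i=g_i(\hat x_N)$. The *leverage* of observation $i$ is the spectral norm $h_i=\|A_iK^{-1}A_i^T\|$, with $h_i=+\infty$ if $K$ is singular. For $K\succ0$, we have $h_i\le h$ if and only if $K_i\preceq hK$. We put $\|x\|_M^2=x^TMx$. For an index set $B$, $f_B=\sum_{a\in B}f_a$ and $K_B=\sum_{a\in B}K_a$.

### B. Bibliographic remarks

The closest work is [1], [2], from which we take the problem and the form of the margin. The upper bound $i/(N+1)$ on the mean coverage of the least squares cost $q_{(i)}$ is stated in [1, Remark 2]. The min-max theory [4], [5] has been extended to simultaneous bounds for other rules that are determined by subsets of the data [6].

The law of $r^*$ is a Pólya urn law. It is used for batch prediction in [7], [8], where the calibration and test scores are exchangeable. Training and test costs do not have this property. The transductive method of [9] restores it by refitting for every candidate value of the new responses. High-probability coverage fails for some algorithms under full conformal prediction and the jackknife+ [10]. It holds approximately when stability of the algorithm is assumed [11], [12]. Here stability is not assumed, and the comparison with the Pólya law has no error term.

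Our combinatorial lemma extends the skew form of Bollobás's two families theorem, due to Frankl [13] and Kalai [14]. Its proof follows the linear algebra method of Lovász [15] and Alon [16].

### C. Structure of the paper

Section II states the results and discusses their sharpness. Section III gives a numerical illustration. All proofs are in Section IV.

## II. MAIN RESULTS

### A. A lower bound for least squares

Before seeing the data, fix an integer $m\ge1$ and $\theta\in(0,1/2)$. Define

$$\bar q_i:=\begin{cases}q_i+\dfrac{4m}{(1-2\theta)^2}\,g_i^TK^{-1}g_i&\text{if }h_i\le\theta/m,\\[2mm]+\infty&\text{otherwise.}\end{cases}\tag{1}$$

*Theorem 1:* In least squares, the statistics $\bar q_1,\dots,\bar q_N$ are valid to order $m$ for all $N$, $n$, $d$ and $F$. It suffices that $z_1,\dots,z_{N+m}$ be exchangeable. ⋆

No condition is placed on the leverages or the costs of the new observations. For $m=1$, (1) has the form of the statistics of [1], which in our notation are $q_i+6g_i^T(K-K_i)^{-1}g_i$ for $h_i<1/7$.

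*Corollary 1:* Let the observations be i.i.d., and let $c_1,\dots,c_N$ be valid to order $m$. For all $k\le m$ and all indices $i_1,\dots,i_k$, not necessarily distinct,

$$\mathbb E\prod_{j=1}^kC_{i_j}\ge\mathbb E\prod_{j=1}^kU_{(i_j)},\qquad \mathbb E\prod_{j=1}^k(1-C_{i_j})\le\mathbb E\prod_{j=1}^k(1-U_{(i_j)}).\tag{2}$$

Moreover, for every $i$ and every $\epsilon\in(0,1)$,

$$\Pr\{C_i\le1-\epsilon\}\le\frac1{\epsilon^m}\prod_{j=1}^m\frac{N-i+j}{N+j},\tag{3}$$

$$\Pr\Big\{C_i\le\frac i{N+m}\Big\}\le\exp\Big(-\frac{m(m-1)\,i}{2(N+m)(N+m-i)}\Big).\tag{4}$$

⋆

*Remark 1 (confidence):* Let $i/N\to\alpha\in(0,1)$ and $m\sim\lambda\sqrt N$. Then (4) bounds the probability of a shortfall of about $\alpha\lambda/\sqrt N$, and the exponent tends to $-\alpha\lambda^2/(2(1-\alpha))$. This is the exponent in the normal approximation of the Beta law. The dimensions $n$ and $d$ appear nowhere in (2)–(4). ⋆

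*Remark 2 (size of the margin):* If $K\succ0$, then $g_i^TK^{-1}g_i\le h_iq_i$ and $\sum_ih_i\le d$. Hence, for $0<\eta\le\theta$, all but at most $md/\eta$ of the statistics satisfy

$$q_i\le\bar q_i\le\Big(1+\frac{4\eta}{(1-2\theta)^2}\Big)q_i .$$

The relative margin therefore vanishes for all but $o(N)$ observations whenever $md=o(N)$. For plain scalar regression the leverages sum to $d$, so the useful range of $m$ is typically limited to about $N/d$. For vector observations the leverages can be small in any dimension, as in Section III. ⋆

### B. An upper bound for every minimizer

Now let $\mathcal X$, $\varrho$ and $f$ be arbitrary, and define

$$C_i^-=\Pr\{q<q_{(i)}\mid\mathsf D^N\}.$$

If $q$ has a continuous conditional distribution, this is the coverage of $q_{(i)}$.

*Theorem 2:* For i.i.d. observations from any $F$, the data can be coupled with independent uniform variables $U_1,\dots,U_N$ so that, almost surely,

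$$C_i^-\le U_{(i)}\qquad\text{for all }i=1,\dots,N.\tag{5}$$

⋆

Neither convexity nor any restriction on the complexity of $\mathcal X$ is needed. The minimization acts only on the *sum* of the costs. Nevertheless, it makes all the order statistics optimistic at once, at every confidence level. Equality is attained when $\mathcal X$ is a single point and the cost has a continuous distribution.

*Remark 3 (one-sided bands):* By (5), every upper confidence band for a distribution function that is based on the law of uniform order statistics remains valid on the training costs. For example, Massart's inequality [17] gives, for $0<\beta\le1/2$ and with probability at least $1-\beta$,

$$\Pr\{q\le t\mid\mathsf D^N\}\le\frac{\#\{i:q_i\le t\}}N+\sqrt{\frac{\ln(1/\beta)}{2N}}\qquad\text{for all }t.$$

⋆

Theorem 2 also turns a guarantee on the mean coverage into a description of the distribution of the coverage.

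*Corollary 2:* Let the observations be i.i.d., and let the statistics $c_i\ge q_i$ be valid to order $1$. In the coupling (5),

$$\mathbb E|C_i-U_{(i)}|\le2\Pr\{q_{(i)}\le q\le c_{(i)}\},\qquad i=1,\dots,N.$$

⋆

In particular, the coverages of the statistics of [1] follow the ordered Dirichlet law, up to an error controlled by the probability that the new cost falls inside the margin.

### C. A lower bound for arbitrary nonnegative costs

*Theorem 3:* Let $\mathcal X$ and $\varrho$ be arbitrary, and let $f\ge0$. For exchangeable observations, the statistics

$$c_i:=\sup\{f_i(x):\ x\in\mathcal X,\ J(x)-J(\hat x_N)\le2m\,f_i(x)\}\tag{6}$$

are valid to order $m$. ⋆

These statistics can be large or infinite when very different solutions nearly minimize $J$. In least squares, (6) is at most $q_i/(1-\sqrt{2mh_i})^2$ when $2mh_i<1$, by (7) below. This bound has a relative margin of order $\sqrt{mh_i}$, which Theorem 1 reduces to order $mh_i$.

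### D. Sharpness

Both the margin and the leverage condition in (1) deteriorate with $m$. The next theorem shows to what extent this is unavoidable.

*Theorem 4:* Fix $m\ge1$.

(a) For every $\theta\in(0,1)$, the least squares statistics

$$c_i=\frac{(1+\theta)^2}{(1-\theta)^3}\,q_i\quad\text{if }h_i\le\theta/m,\qquad c_i=+\infty\quad\text{otherwise},$$

are valid to order $m$ for exchangeable observations.

(b) At $\theta=1$ no finite factor works in all dimensions. Precisely, for all sufficiently large $N$ and every $\kappa>0$, there is a plain least squares problem with i.i.d. observations and the following property. If $c_{(N)}\le\kappa q_{(N)}$ whenever $\max_ih_i\le1/m$, then $c_1,\dots,c_N$ are not valid to order $m$.

(c) In plain least squares with $A_i=I$ and $m<N$, the statistics

$$c_i=\Big(\frac{N+m}{N-m}\Big)^2q_i$$

are valid to order $m$ for exchangeable observations, in every dimension. If $N+m$ is even, no smaller factor has this property. ⋆

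Parts (a) and (b) identify $1/m$ as the critical leverage. The example in (b) has dimension exponential in $N$. In (c) we have $g_i^TK^{-1}g_i=q_i/N$, so the coefficient in (1) cannot be replaced by $4m$ or by anything smaller. This last statement concerns exchangeable data. We do not determine the best coefficient for i.i.d. data.

*Remark 4 (why the order is finite):* Let $A=1$, and let $b=\pm1$ with equal probabilities. Suppose that $c_{(N)}=0$ whenever all residuals vanish. Then $\Pr\{C_N\le1/2\}\ge2\cdot2^{-N}$, whereas $\Pr\{U_{(N)}\le1/2\}=2^{-N}$. For such statistics, the full Dirichlet law cannot be a lower bound. ⋆

## III. NUMERICAL EXAMPLE

Consider the basic facility location problem of [1]. The facility is placed at the barycenter of $N=2000$ observed clients, so that $A_i=I$. We want a ball around it that contains more than $99\%$ of the client population.

Take the smallest ball centered at the facility that contains all the observed clients, and multiply its radius by $(N+m)/(N-m)$. Theorem 4(c) and (3), with $i=N$ and $\epsilon=0.01$, give the following bounds. They hold for every client distribution and in every dimension.

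| Order $m$ | Enlargement of the radius | Bound on $\Pr\{C_N\le0.99\}$ |
|---|---|---|
| 1 | 0.10% | $5.0\cdot10^{-2}$ |
| 5 | 0.50% | $3.8\cdot10^{-5}$ |
| 10 | 1.01% | $3.5\cdot10^{-7}$ |
| 20 | 2.02% | $2.1\cdot10^{-8}$ |

The first bound is what the mean coverage gives through Markov's inequality. A second sample of 2000 clients, used only for validation, would give $0.99^{2000}\approx1.9\cdot10^{-9}$.

## IV. PROOFS

### A. An exchange lemma

Fix the values of $N+m$ observations, indexed by $T=\{1,\dots,N+m\}$. For each $S\subset T$ with $|S|=N$, apply the procedure to the observations in $S$, listed by increasing index. This gives an estimate $x_S$ and statistics $c_a(S)$, $a\in S$.

For $S'\ne S$, write $S\to S'$ if there is a bijection $\sigma:S\setminus S'\to S'\setminus S$ such that

$$f_{\sigma(a)}(x_S)>c_a(S)\qquad\text{for all }a\in S\setminus S'.$$

An arrow thus replaces some training observations by new ones whose costs exceed the corresponding statistics. The next lemma does not use the fact that $x_S$ is a minimizer.

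*Lemma 1:* Suppose that, whatever the values of the observations, there is no cycle $S_0\to S_1\to\dots\to S_L=S_0$. Then the statistics are valid to order $m$ for exchangeable observations. ⋆

*Proof. Step 1: reduction to counting.* Given $S$, assign the score $c_a(S)$ to $a\in S$ and the score $f_a(x_S)$ to $a\notin S$. List $T$ as $t_1,\dots,t_{N+m}$ by decreasing score. In a tie, put elements of $S$ first, and settle the remaining ties by index. Let $p(S)=(p_1<\dots<p_m)$ be the positions of the elements of $T\setminus S$. If $r_{[1]}\ge\dots\ge r_{[m]}$ are the ranks of these elements, then

$$p_s=s+N-r_{[s]}.$$

Both $r$ and $r^*$ are exchangeable vectors, so in Definition 2 we may average $\phi$ over permutations of its arguments. By passing to level sets, we may then take $\phi$ to be the indicator of $\{p\in\mathcal E\}$. Here $\mathcal E$ is a family of increasing $m$-tuples from $T$, and it contains every increasing tuple from $T$ that is componentwise below one of its members.

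For $r^*$, the tuple $p$ is uniform on all $\binom{N+m}m$ possibilities. For the data, exchangeability implies that $p(S)$ has the same law for each of the $\binom{N+m}m$ sets $S$. It therefore suffices to prove

$$\#\{S:p(S)\in\mathcal E\}\le|\mathcal E|.$$

*Step 2: determinants.* With $S$ associate the polynomials

$$u_s(\xi)=\prod_{\ell<p_s}(\xi-t_\ell),\qquad s=1,\dots,m.$$

The degree of $u_s$ is $p_s-1$. For $a\in T$, we have $u_s(a)\ne0$ exactly when $a$ is in position $p_s$ or later.

For an $N$-set $S'$ with $T\setminus S'=\{a_1<\dots<a_m\}$, and for an increasing tuple $k$, define

$$\omega_S(S')=\det[u_s(a_j)]_{s,j},\qquad\mu_k(S')=\det[a_j^{\,k_s-1}]_{s,j}.$$

These functions of $S'$ have three properties.

(i) *$\omega_S$ is a linear combination of the $\mu_k$ with $k\le p(S)$ componentwise.* Expand each $u_s$ in monomials. A nonzero term selects distinct exponents $k_s-1$ with $k_s\le p_s$. At least $s$ of the $k$'s are then at most $p_s$, so the inequalities survive sorting.

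(ii) *$\omega_S(S)\ne0$.* When the columns are ordered by position in the list, the matrix is triangular with nonzero diagonal.

(iii) *If $S'\ne S$ and $\omega_S(S')\ne0$, then $S\to S'$.* Some term of the determinant is nonzero. Hence $T\setminus S'$ can be enumerated so that its $s$-th element is in position $p_s$ or later. Every initial segment of the list thus contains at least as many elements of $T\setminus S$ as of $T\setminus S'$. After removing the common elements, it contains at least as many elements of $S'\setminus S$ as of $S\setminus S'$. So the $j$-th listed element of $S'\setminus S$ precedes the $j$-th listed element of $S\setminus S'$, for every $j$. By the tie rule, its score is strictly larger.

*Step 3: dimension count.* Since there is no cycle, the $N$-sets can be ordered so that all arrows point forward. By (ii) and (iii), the matrix $[\omega_S(S')]$ is then triangular with nonzero diagonal. The functions $\omega_S$ are therefore linearly independent. By (i), those with $p(S)\in\mathcal E$ lie in the span of the $|\mathcal E|$ functions $\mu_k$, $k\in\mathcal E$. This proves the required count. ∎

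For $\mathcal E=\{p:p_m\le\ell\}$, the count also follows from the skew two families theorem [13], [14]. General families are needed to treat all the ranks jointly.

In the sequel, $J_S=\varrho+f_S$ and $V(S)=J_S(x_S)=\min J_S$.

### B. Proof of Theorem 2

Keep the estimates $x_S$, and apply Lemma 1 to the costs $-f$ and the statistics $-q_i$. An arrow $S\to S'$ now replaces observations by others that cost strictly less at $x_S$. Consequently

$$V(S')\le J_{S'}(x_S)<J_S(x_S)=V(S),$$

and there is no cycle. This holds for every $m$.

The ranks are now $r_j=\#\{i:q_i>q'_j\}$, and $q'_j<q_{(i)}$ if and only if $r_j\ge N+1-i$. The fractions

$$Y_i=\frac1m\#\{j:r_j\ge N+1-i\}$$

are nondecreasing functions of the ranks. Let $Y_i^*$ be the same functions of $r^*$. Lemma 1 gives $\mathbb E\psi(Y)\le\mathbb E\psi(Y^*)$ for every continuous nondecreasing $\psi$ on $[0,1]^N$.

As $m\to\infty$, the conditional law of large numbers gives $Y_i\to C_i^-$ and $Y_i^*\to1-U_{(N+1-i)}$ almost surely. The latter vector has the law of $(U_{(i)})_i$. Hence

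$$\mathbb E\psi(C_1^-,\dots,C_N^-)\le\mathbb E\psi(U_{(1)},\dots,U_{(N)}).$$

By Strassen's theorem [18], this inequality for all continuous nondecreasing $\psi$ is equivalent to the existence of a componentwise ordered coupling. ∎

### C. Cycles, and proof of Theorem 3

The remaining validity statements are proved by contradiction. Suppose that a cycle exists, and extend it periodically to $S_t$, $t\in\mathbb Z$, with period $L$. Sums over $t$ run over one period. Put

$$x_t=x_{S_t},\qquad\Delta_t=x_{t+1}-x_t,\qquad R_t=S_t\setminus S_{t+1},\qquad P_t=S_{t+1}\setminus S_t.$$

Thus $R_t$ is removed and $P_t$ is added at step $t$. Let $\sigma_t:R_t\to P_t$ be the bijection that defines the arrow.

We discard the observations that are never used, by setting

$$\bar T=\bigcup_tS_t,\qquad B_t=\bar T\setminus S_t.$$

The sets $B_t$ have a common size of at most $m$. They satisfy $P_t\subseteq B_t$ and $B_{t+1}=(B_t\setminus P_t)\cup R_t$. The following fact is what controls the new observations.

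*Every $a\in B_t$ belongs to $R_\tau$ for some $\tau<t$, and $c_a(S_\tau)$ is finite.*

Indeed, $a$ belongs to some set of the cycle and not to $S_t$, so it is removed at some step $\tau$. At that step its statistic is strictly exceeded.

*Proof of Theorem 3.* Let $M$ be the maximum of $f_a(x_t)$ over all $t$ and all $a\in B_t$. Choose $t$ and $a$ that attain it, and choose $\tau$ with $a\in R_\tau$. Since the costs are nonnegative,

$$J_{S_\tau}(x_t)\le J_{\bar T}(x_t)\le V(S_t)+mM,\qquad V(S_t)\le J_{\bar T}(x_\tau)\le V(S_\tau)+mM.$$

Hence $J_{S_\tau}(x_t)-V(S_\tau)\le2mf_a(x_t)$, and (6) gives $c_a(S_\tau)\ge M$. But $\sigma_\tau(a)\in B_\tau$, and its cost at $x_\tau$ exceeds $c_a(S_\tau)$. This contradicts the definition of $M$, so Lemma 1 applies. ∎

### D. Proof of Theorem 1

Let $H_S=K_0+K_S$. The function $J_S(x)-\|x\|^2_{H_S}$ is convex, and $x_S$ minimizes $J_S$ over the convex set $\mathcal X$. Comparing $x_S$ with $x_S+\lambda(x-x_S)$ and letting $\lambda\downarrow0$ gives

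$$J_S(x)\ge V(S)+\|x-x_S\|^2_{H_S},\qquad x\in\mathcal X.\tag{7}$$

Consider a cycle for the statistics (1). Each $R_t$ is nonempty and has finite statistics, so $H_{S_t}\succ0$. The statistics are invariant under an invertible linear change of the variable $x$, so we may assume that $H_{\bar T}=I$. Then $H_{S_t}\preceq I$. With $h=\theta/m$, the fact stated in Section IV-C gives

$$0\preceq K_a\preceq hI\qquad\text{for all }t\text{ and all }a\in B_t.\tag{8}$$

Define

$$G=\sum_t\big(f_{P_t}(x_t)-f_{R_t}(x_t)\big),\qquad\Gamma^2=\sum_t\sum_{a\in R_t}\|g_a(x_t)\|^2 .$$

Summing the inequalities that define the arrows, and using $H_{S_t}^{-1}\succeq I$, we obtain

$$G>\frac{4m}{(1-2\theta)^2}\,\Gamma^2.\tag{9}$$

We shall prove the opposite inequality. Both sides of (9) are multiplied by the same integer if the cycle is traversed several times.

For an $L$-periodic sequence of vectors $w=(w_t)$, let

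$$[w]^2=\max\sum_{k=1}^\nu\|w_{t_k}-w_{t_{k-1}}\|^2,$$

where the maximum is over all $\nu$ and all integers $t_0<\dots<t_\nu=t_0+L$. The functional $[\,\cdot\,]$ is a seminorm. Moreover, $[w]^2$ bounds the sum of the squared increments of $w$ over any intervals that have disjoint interiors and lie in a window of length $L$.

*Step 1: reduction to the omitted gradients.* Let $y_t=\sum_{a\in B_t}g_a(x_t)$. Add to (7), for $S=S_t$, the exact expansion

$$f_{B_t}(x)=f_{B_t}(x_t)+2y_t^T(x-x_t)+\|x-x_t\|^2_{K_{B_t}}.$$

Since $H_{S_t}+K_{B_t}=I$, the result is

$$J_{\bar T}(x)\ge J_{\bar T}(x_t)+2y_t^T(x-x_t)+\|x-x_t\|^2,\qquad x\in\mathcal X.\tag{10}$$

Use (10) at $x=x_s$, interchange $s$ and $t$, and add. This gives $\|x_s-x_t\|^2\le(y_s-y_t)^T(x_s-x_t)$, whence

$$[x]\le[y].\tag{11}$$

Next, $f_{P_t}-f_{R_t}=f_{B_t}-f_{B_{t+1}}$. By periodicity and convexity,

$$G=\sum_t\big(f_{B_{t+1}}(x_{t+1})-f_{B_{t+1}}(x_t)\big)\le2\sum_ty_{t+1}^T\Delta_t .$$

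Summing (10) at $x=x_{t+1}$ over one period gives $0\ge\sum_t(2y_t^T\Delta_t+\|\Delta_t\|^2)$. Therefore

$$G\le\sum_t\big(2(y_{t+1}-y_t)^T\Delta_t-\|\Delta_t\|^2\big)\le\sum_t\|y_{t+1}-y_t\|^2\le[y]^2.\tag{12}$$

*Step 2: following the omitted observations.* Place the elements of $B_0$ in separate slots, of which there are at most $m$. At step $t$, put each $a\in R_t$ in the slot vacated by $\sigma_t(a)$. The slots then always contain $B_t$. One traversal of the cycle permutes their contents. We replace the cycle at the outset by a suitable repetition of itself, so that the contents are $L$-periodic.

Fix slot $j$. Let $a(t)$ be its occupant at time $t$, and let $\tau(t)<t$ be the step at which this occupant was inserted, so that $a(t)\in R_{\tau(t)}$. Then $\tau(t+L)=\tau(t)+L$. For $t<t'$, either $\tau(t')=\tau(t)$ or $\tau(t')\ge t$.

Decompose the gradient in the slot as

$$g_{a(t)}(x_t)=e_t+v_t,\qquad e_t=g_{a(t)}(x_{\tau(t)}),\qquad v_t=K_{a(t)}(x_t-x_{\tau(t)}).$$

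Let $\Gamma_j^2$ be the sum of $\|g_a(x_\tau)\|^2$ over the insertions $(a,\tau)$ into slot $j$ during one period. Then $\sum_j\Gamma_j^2=\Gamma^2$. We claim that

$$[e]\le2\Gamma_j,\qquad[v]\le2h[x].\tag{13}$$

Take $t_0<\dots<t_\nu=t_0+L$, and call $k$ a *change* if $\tau(t_k)\ne\tau(t_{k-1})$. The increment $e_{t_k}-e_{t_{k-1}}$ vanishes unless $k$ is a change. As $k$ runs over the changes, the values $\tau(t_k)$ are distinct modulo $L$, and so are the values $\tau(t_{k-1})$. The inequality $\|e-e'\|^2\le2\|e\|^2+2\|e'\|^2$ then proves the first bound in (13).

For the second bound, (8) gives $\|v_{t_k}-v_{t_{k-1}}\|\le h(\alpha_k+\beta_k)$, where

$$\alpha_k=\|x_{t_k}-x_{\max\{t_{k-1},\tau(t_k)\}}\|,\qquad\beta_k=\begin{cases}\|x_{t_{k-1}}-x_{\tau(t_{k-1})}\|&\text{if }k\text{ is a change},\\0&\text{otherwise.}\end{cases}$$

The time interval in $\alpha_k$ is contained in $[t_{k-1},t_k]$. At a change, the time interval in $\beta_k$ is contained in $[\tau(t_{k-1}),\tau(t_k)]$. Each of these two families has disjoint interiors and lies in a window of length $L$. Hence $\sum_k\alpha_k^2\le[x]^2$ and $\sum_k\beta_k^2\le[x]^2$. Minkowski's inequality completes the proof of (13).

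*Step 3: conclusion.* The sequence $y$ is the sum of $e+v$ over the slots. By (13), the Cauchy–Schwarz inequality and (11),

$$[y]\le2\sum_j\Gamma_j+2mh[x]\le2\sqrt m\,\Gamma+2\theta[y].$$

Thus $[y]^2\le4m\Gamma^2/(1-2\theta)^2$. Together with (12), this contradicts (9). There is no cycle, and Lemma 1 proves the theorem. ∎

### E. Proof of Theorem 4

*Part (a).* Consider a cycle. The removed observations have finite statistics, so $K_{R_t}\preceq\theta H_{S_t}$. As in (8), $K_{B_t}\preceq\theta H_{\bar T}=\theta(H_{S_t}+K_{B_t})$. It follows that

$$K_{P_t}\preceq K_{B_t}\preceq\frac\theta{1-\theta}H_{S_t}.\tag{14}$$

Define $\alpha,\beta,\delta\ge0$ by

$$\alpha^2=\sum_tf_{R_t}(x_t),\qquad\beta^2=\sum_tf_{P_t}(x_{t+1}),\qquad\delta^2=\sum_t\|\Delta_t\|^2_{H_{S_t}}.$$

By (7),

$$V(S_{t+1})\ge V(S_t)+\|\Delta_t\|^2_{H_{S_t}}+f_{P_t}(x_{t+1})-f_{R_t}(x_{t+1}).$$

Sum over one period and apply the triangle inequality to the stacked residuals. This yields

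$$\beta^2+\delta^2\le\sum_tf_{R_t}(x_{t+1})\le(\alpha+\sqrt\theta\,\delta)^2 .$$

Since $(1-\theta)^2+4\theta=(1+\theta)^2$, the Cauchy–Schwarz inequality gives

$$(1-\theta)\beta+2\sqrt\theta\,\delta\le(1+\theta)\sqrt{\beta^2+\delta^2}\le(1+\theta)(\alpha+\sqrt\theta\,\delta).$$

After rearranging,

$$\beta+\sqrt\theta\,\delta\le\frac{1+\theta}{1-\theta}\,\alpha.\tag{15}$$

By (14), the triangle inequality and (15),

$$\Big(\sum_tf_{P_t}(x_t)\Big)^{1/2}\le\beta+\sqrt{\frac\theta{1-\theta}}\,\delta\le\frac{1+\theta}{(1-\theta)^{3/2}}\,\alpha .$$

The arrows imply the strict reverse inequality. Hence there is no cycle, and Lemma 1 applies.

*Part (b).* Let $N\ge m$, and put

$$\Sigma=\sum_{j=0}^{m-1}\binom Nj,\qquad\pi=2^{-N}\Sigma,\qquad n=d=\lfloor1/\pi\rfloor .$$

Choose $0<\varepsilon\le1/N$ with $\kappa d\varepsilon^2<1$. Let $b\in\{0,1\}^d$ have independent fair coordinates. Let $A$ be diagonal, with $k$-th entry $1$ if the $k$-th coordinate of $b$ is $1$, and $\varepsilon$ otherwise.

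Let $N_k$ count the training observations whose $k$-th coordinate is $1$. The $k$-th coordinate of $\hat x_N$ is

$$\frac{N_k}{N_k+\varepsilon^2(N-N_k)}.$$

It is $0$ if $N_k=0$, and it lies in $[1-N\varepsilon^2,1]$ otherwise. Each coordinate therefore contributes at most $\varepsilon^2$ to each empirical cost, so $\kappa q_{(N)}<1$.

Consider the event that one $N_k$ is zero and all the others are at least $m$. Since $1/(2\pi)\le d\le1/\pi$, its probability is

$$d\,2^{-N}(1-\pi)^{d-1}\ge\frac1{2e\Sigma}.$$

On this event all leverages are at most $1/m$, so $c_{(N)}<1$. A new observation has a $1$ in the unseen coordinate with probability $1/2$, and its cost is then at least $1$. Hence

$$\Pr\{r_1=\dots=r_m=N\}\ge\frac{2^{-m}}{2e\Sigma}.$$

Validity to order $m$ would bound this probability by $1/\binom{N+m}m$. That is impossible for large $N$, because $\Sigma=O(N^{m-1})$.

*Part (c).* Repeat the proof of (a) with $\theta=m/N$. Now $H_{S_t}=NI$, and (14) improves to $K_{P_t}\preceq\theta H_{S_t}$. Thus (15) gives

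$$\sum_tf_{P_t}(x_t)\le\Big(\frac{1+\theta}{1-\theta}\Big)^2\alpha^2,$$

which proves validity.

For optimality, let $k=(N+m)/2$. Let $b_1,\dots,b_{N+m}$ be a uniformly random arrangement of $k$ copies of $+1$ and $k$ copies of $-1$. With probability $2\binom km/\binom{N+m}m$, the $m$ new observations are equal. Their costs are then $(1+m/N)^2$, while $k$ of the empirical costs equal $(1-m/N)^2$. With any factor below the stated one, all $m$ ranks are at least $k$ on this event. However,

$$\Pr\{\min_jr_j^*\ge k\}=\binom{N-k+m}m\Big/\binom{N+m}m=\binom km\Big/\binom{N+m}m,$$

which is only half as large. ∎

### F. Proofs of the corollaries

Given $\mathsf D^N$, the new observations are independent. Hence

$$\mathbb E\prod_{j\le k}(1-C_{i_j})=\Pr\{r_j\ge i_j\ \text{for all }j\le k\},\qquad\mathbb E\prod_{j\le k}C_{i_j}=\Pr\{r_j<i_j\ \text{for all }j\le k\}.$$

The same identities hold for $U_{(i)}$ and $r^*$. The first event is increasing and the second is decreasing, so Definition 2 gives (2).

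Markov's inequality and $\mathbb E(1-U_{(i)})^m=\prod_{j=1}^m(N-i+j)/(N+j)$ give (3). For $\epsilon=(N+m-i)/(N+m)$, the right-hand side of (3) equals

$$\prod_{j=0}^{m-1}\frac{1-j/(N+m-i)}{1-j/(N+m)} .$$

Inequality (4) follows from $(1-u)/(1-v)\le e^{-(u-v)}$ for $0\le v\le u<1$. This proves Corollary 1.

For Corollary 2, both $C_i$ and $U_{(i)}$ are at least $C_i^-$. Also, $\mathbb EU_{(i)}=i/(N+1)\le\mathbb EC_i$. Therefore

$$\mathbb E|C_i-U_{(i)}|\le\mathbb E(C_i-C_i^-)+\mathbb E(U_{(i)}-C_i^-)\le2\,\mathbb E(C_i-C_i^-)=2\Pr\{q_{(i)}\le q\le c_{(i)}\}.\qquad∎$$
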